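# The Critical Wasserstein Radius for Distributionally Robust On/Off Control Is 1/(2N)

Claude

*Autonomous unpublished manuscript*

Gao and Kleywegt proposed to control an on/off system by hedging against all point processes within Wasserstein distance $\theta$ of the empirical law of $N$ observed demand paths. Every Borel set is an admissible policy in their model, so only the radius prevents overfitting. We ask for which radii the robust policy learns the true optimum. We prove that it does so for every simple point process with an integrable intensity if and only if $\theta_N\to0$ and $\liminf N\theta_N\ge 1/2$. The constant does not depend on the operating cost, the volume of demand, or the dependence among arrivals. We also prove an oracle inequality, which shows that for Poisson demand the single radius $1/N$ is minimax rate-optimal over all Hölder classes. For regular intensities, the radius $1/(2N)$ recovers the number of switches and has regret $O_P(N^{-2/3})$. In contrast, for Poisson demand, vanishing radii large enough to cover the true law give regret that decays more slowly than every power of $N$.

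*Key words:* distributionally robust optimization; Wasserstein radius; point process; universal consistency; truncated variation

*MSC subject classification:* Primary: 90C15; secondary: 60G55, 62G20

## 1. Introduction

Consider a system that is on during a Borel set $A\subset[0,1]$ and off otherwise. Being on costs $c>0$ per unit time. Demand is a point process $\eta$, and each arrival that finds the system on earns one unit. The expected profit is

$$J(A):=\mathbb E[\eta(A)]-c|A|.$$

Suppose that the law of $\eta$ is known only through independent paths $\eta^1,\dots,\eta^N$, with empirical law $\nu_N$. Maximizing the sample average is useless, since the finite set of past arrival times serves all past demand at no cost. Gao and Kleywegt [5, Section 4.5] therefore proposed to maximize

$$V(A):=\inf_{\mu:\,W_1(\mu,\nu_N)\le\theta}\mathbb E_{\eta\sim\mu}[\eta(A)]-c|A|\tag{1}$$

over all Borel sets. They reduced the search to finite unions of intervals and the inner problem to a linear program. They did not ask whether the resulting policy approaches the true optimum. The answer depends on the radius.

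**Example 1.** Switch the system on within distance $r\le 1$ of each past arrival, and let $\bar n$ be the average number of arrivals per path. By Lemma 1 below, this policy has robust value at least $\bar n-2crN\bar n-\theta/r$. If $N\theta\to0$, a suitable $r$ makes both losses vanish. The robust model then promises to serve all demand for free, as the sample average does.

This paper determines exactly which radii remove the degeneracy. The literature offers two kinds of guidance.

**Radii that cover the true law.** Mohajerin Esfahani and Kuhn [12] obtain consistency by making the ball a confidence region. Huang, Jiang and Wang [7] bound the relevant distance for point processes from above and below. The space of paths is infinite dimensional, so such radii are large. Corollary 2 quantifies their cost.

**Radii adapted to the loss class.** Blanchet, Kang and Murthy [2], Gao [4], and Le and Malick [9] justify radii of order about $N^{-1/2}$ for parametric classes or classes of controlled complexity. The closest work is that of Yang and Gao [17]. They relate robust 0–1 loss to a penalty on the density near the decision boundary, and conclude that radii below the root-$N$ rule often suffice. The ramp function that appears in the dual of such problems is studied by Ho-Nguyen and Wright [6]. To our knowledge, no earlier result gives consistency for the unrestricted policy class of (1) at a polynomially small radius, or a necessary and sufficient condition on its radius.

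Maximizing $J$ is also an excess mass problem. Classical methods for it take as input a number of intervals (Müller and Sawitzki [13]) or a bandwidth (Rigollet and Vert [15]). Our threshold resembles the minimal penalties of Birgé and Massart [1] in Gaussian model selection.

### 1.1. Main Contributions

- **An Exact Threshold.** The robust policy is consistent for all demand processes if and only if $\theta_N\to0$ and $\liminf N\theta_N\ge1/2$ (Theorem 1). We assume no smoothness, no independence within a path, and no moment beyond the first.
- **An Oracle Inequality.** The robust policy competes with every union of $k$ intervals at an additional cost of order $\sqrt{\theta k}$ (Theorem 2). For Poisson demand this gives minimax rates on all Hölder classes at once, with no logarithmic loss (Corollary 1).
- **The Cost of a Larger Radius.** For regular intensities the regret is $O_P(\theta+N^{-2/3})$. It is asymptotic to an explicit multiple of $\theta$ when $\theta\gg N^{-2/3}$ (Theorem 3).

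Section 2 sets up the model. Section 3 proves the threshold and the oracle inequality, and Section 4 derives rates. Section 5 concludes. Auxiliary proofs are in the appendix.

## 2. Preliminaries on Robust On/Off Control

Let $\Xi$ be the space of finite counting measures on $[0,1]$. The distance $W_1$ in (1) is the optimal transport cost for a measurable $d:\Xi^2\to[0,\infty]$ with two properties.

- **(D1)** If $\eta$ and $\eta'$ have equally many points, then $d(\eta,\eta')$ is the least total displacement in a matching of their points.
- **(D2)** $|\int g\,d\eta-\int g\,d\eta'|\le d(\eta,\eta')$ for every 1-Lipschitz $g:[0,1]\to[0,1]$.

Property (D1) is condition (59) of [5], and (D2) takes the place of condition (60) there. Both examples of $d$ proposed in [5] have these properties. So does the choice $d=\infty$ for unequal counts.

**Definition 1 (Demand process).** A *demand process* is a random element $\eta$ of $\Xi$ that almost surely has no multiple points, and whose mean measure $\Lambda$ has a density $f\in L^1[0,1]$.

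Write $n=\eta([0,1])$, $m=\mathbb En$ and $m_2=\mathbb En^2\in[m,\infty]$. Set

$$\Lambda_N:=\frac1N\sum_{i=1}^N\eta^i,\qquad Z:=\Lambda_N-\Lambda .$$

The set $A^*=\{f>c\}$ is optimal for $J$, with value $J^*=\int(f-c)^+$. The *regret* of a policy is

$$R(A):=J^*-J(A)=\int_{A\triangle A^*}|f-c|.$$

Let $\mathcal I_k$ be the family of unions of at most $k$ closed subintervals of $[0,1]$, including $\emptyset$, and let $\mathcal I=\bigcup_k\mathcal I_k$. For $B\in\mathcal I$, let $k(B)$ be the least $k\ge1$ with $B\in\mathcal I_k$. Complements and interiors are relative to $[0,1]$. Radii are positive and deterministic.

For $r>0$, with the convention $\operatorname{dist}(x,\emptyset)=\infty$, define

$$\varphi_{A,r}(x):=\min\Big\{1,\frac{\operatorname{dist}(x,A^c)}r\Big\},\qquad H(A,r):=\int\varphi_{A,r}\,d\Lambda_N-c|A|-\frac\theta r .$$

The next lemma is the duality of [5] in this setting, with multiplier $1/r$. A direct proof is in the appendix.

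**Lemma 1.**

(i) For every Borel set $A$, we have $\sup_{r\le1}H(A,r)\le V(A)\le\sup_{r>0}H(A,r)$.

(ii) If $A\ne[0,1]$, then $V(A)=\sup_{r>0}H(A,r)$, and the supremum is attained when $V(A)>0$.

(iii) $V$ has a maximizer. The interior of any maximizer is a maximizer of the same Lebesgue measure.

We write $\hat A$ for any measurable choice of maximizer. By (iii), we may take it to be open.

## 3. The Critical Radius

**Theorem 1 (Universal consistency).** Fix $c>0$ and radii $\theta_N>0$. The following are equivalent.

(i) $R(\hat A)\to0$ in probability for every demand process.

(ii) $R(\hat A)\to0$ in probability for every Poisson demand process with bounded intensity.

(iii) $\theta_N\to0$ and $\liminf_{N\to\infty}N\theta_N\ge\frac12$.

**Theorem 2 (Oracle inequality).** Consider a demand process with $m_2<\infty$ whose intensity is not almost everywhere equal to $c$. There is a constant $C$, depending only on $c$ and the law of $\eta$, such that for all $N$ and all $\theta\in[1/(2N),1]$,

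$$\mathbb ER(\hat A)+\mathbb E|V(\hat A)-J^*|\le C\inf_{B\in\mathcal I}\Big\{R(B)+\sqrt{\theta k(B)}\Big\}.\tag{2}$$

For $t>1/2$ and $\theta\in[t/N,1]$, inequality (2) holds for all Poisson demand processes with $m\le\bar m$, with a constant depending only on $t,c,\bar m$.

If $f=c$ almost everywhere, then every policy has zero regret.

**Remark 1 (Where the constant comes from).** The radius $1/(2N)$ lets the adversary move the pooled arrivals of all $N$ paths by a total distance of half the horizon. The following heuristic explains the constant. In $H(\cdot,r)$, each on-interval pays $cr$ for its two ramps. If each interval is charged $h$, one can extract about $\sigma^2/(2h)$ from a martingale of variance $\sigma^2$ by choosing intervals in hindsight. The hardest case is $f\approx c$, where $\sigma^2=c/N$. Overfitting then gains $1/(2Nr)$, while robustness costs $\theta/r$. Both $c$ and $r$ cancel from the comparison.

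### 3.1. Radii at or above the Threshold

We first represent a ramp function as an average of indicators, keeping exact account of the charge per interval.

**Lemma 2 (Rounding).** For every Borel set $A$ and $r>0$, there is a random set $B\in\mathcal I$, with law $\mathbb P'$, such that

$$\mathbb P'(x\in B)=\varphi_{A,r}(x)\ \text{ for all }x,\qquad \mathbb E'\big[|B|+r(k(B)-1)\big]\le|A|.$$

The next quantity is an upward truncated variation. Its representation through upcrossings is due to Łochowski [10]. We need only the easy half of that identity.

**Lemma 3.** Let $\Pi$ be a Poisson process with integrable intensity $Ng$ on a closed interval $I$. Let $\tilde Z=\Pi/N-g\,dx$, and let $w$ be bounded and Borel. For $h>0$, set

$$T_h(I):=\sup\sum_i\Big(\int_{I_i}w\,d\tilde Z-h\Big),$$

where the supremum is over finite families of disjoint closed intervals $I_i\subset I$. Then $\mathbb ET_h(I)\le\frac1{2Nh}\int_Iw^2g$.

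The constant in Lemma 3 survives arbitrary dependence within a path.

**Proposition 1 (Fluctuations).** Consider a demand process, a Borel function $w:[0,1]\to[0,1]$, and $\delta>0$. Put $\sigma^2=\int w^2f$ and

$$\Delta_N:=\sup_{B\in\mathcal I}\Big\{\int_Bw\,dZ-(\sigma+3\delta)\sqrt{2(k(B)-1)/N}\Big\}\ge0 .$$

Then $\mathbb E\Delta_N\to0$. If $m_2<\infty$, then $\mathbb E\Delta_N\le C/\sqrt N$, where $C$ depends only on $\delta$ and the law of $\eta$. For Poisson demand, $C$ depends only on $\delta$ and an upper bound on $m$.

*Proof.* Assume $m_2<\infty$ until Step 3. Let $S_k:=\sqrt N\sup_{B\in\mathcal I_k}\int_Bw\,dZ$.

**Step 1.** We find a constant $D$ such that

$$\mathbb ES_k\le(\sigma+\delta)\sqrt{2k}+D\qquad\text{for all }k,N.\tag{3}$$

For Poisson demand, $S_k/\sqrt N\le T_h([0,1])+hk$. Applying Lemma 3 and optimizing over $h$ gives (3) with $D=0$.

In general, divide $[0,1]$ into $L$ equal cells. Almost surely no arrival lies on a cell boundary. Write $\eta=\eta'+\eta''$, where $\eta'$ consists of the arrivals that are alone in their cell, and write $Z=Z'+Z''$ accordingly.

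Since $\eta$ is simple, almost surely $\eta''=0$ for all large $L$. Dominated convergence gives $\mathbb E[\eta''([0,1])^2]\to0$. By Lemma 4(i) in the appendix, we can fix $L$ such that

$$\sqrt N\,\mathbb E\sup_{B\in\mathcal I_k}\Big|\int_Bw\,dZ''\Big|\le\delta\sqrt{2k}\qquad\text{for all }k,N.$$

Extend the sample by independent copies, and let $\mathcal N$ be an independent Poisson variable of mean $N$. Define $\tilde Z=N^{-1}\sum_{i\le\mathcal N}(\eta^i)'-\mathbb E\eta'$. The expected total variation norm of $\tilde Z-Z'$ is at most $m\,\mathbb E|\mathcal N-N|/N\le m/\sqrt N$.

Each $(\eta^i)'$ has at most one point in a given cell. Hence the restriction of $\sum_{i\le\mathcal N}(\eta^i)'$ to that cell is a Poisson process, with intensity at most $Nf$. The cells cut any $B\in\mathcal I_k$ into at most $k+L$ intervals, so

$$\int_Bw\,d\tilde Z\le\sum_{\text{cells }I}T_h(I)+h(k+L).$$

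Taking expectations requires no independence between cells. By Lemma 3, the right side has mean at most $\sigma^2/(2Nh)+h(k+L)$. The infimum of this bound over $h$ is $\sigma\sqrt{2(k+L)/N}$. Thus (3) holds with $D=\sqrt{2mL}+m$.

**Step 2.** We take the supremum over $k$. Replacing one path changes $S_k$ by at most $N^{-1/2}$ times the larger of the two arrival counts. The Efron–Stein inequality therefore gives $\operatorname{Var}S_k\le m_2$.

Let $a=1+\delta/(\sqrt{m_2}+2\delta)$, so that $a(\sigma+2\delta)\le\sigma+3\delta$. For $j\ge0$, let $k_j$ be the largest $k$ with $\sqrt{2(k-1)}<a^{j+1}$. With $D'=D+\sqrt2(\sigma+\delta)$, inequality (3) gives

$$\mathbb ES_1\le D',\qquad \mathbb ES_{k_j}\le(\sigma+\delta)a^{j+1}+D'.$$

Every $k\ge2$ satisfies $a^j\le\sqrt{2(k-1)}<a^{j+1}$ for some $j\ge0$. For that $j$,

$$S_k-(\sigma+3\delta)\sqrt{2(k-1)}\le S_{k_j}-(\sigma+2\delta)a^{j+1}\le D'+\big(S_{k_j}-\mathbb ES_{k_j}-\delta a^{j+1}\big)^+.$$

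Using $(y-b)^+\le y^2/(4b)$ and summing over $j$, we obtain

$$\sqrt N\,\mathbb E\Delta_N\le2D'+\frac{m_2}{4\delta(a-1)}.$$

For Poisson demand, $D=0$ and $m_2=m+m^2$, which gives the stated uniformity.

**Step 3.** If $m_2=\infty$, apply the preceding steps to $\eta\mathbf 1\{n\le M\}$, whose value of $\sigma$ is no larger. The discarded paths increase $\Delta_N$ by at most their total count divided by $N$. Hence $\limsup\mathbb E\Delta_N\le\mathbb E[n\mathbf 1\{n>M\}]$. Let $M\to\infty$. □

Using Proposition 1 with $w=1$ would give a threshold proportional to $m/c$. To avoid this, we let the regret itself pay for most of the fluctuations of demand above level $c$. Define

$$\chi:=\int_0^1\min\{f/c,\ c/f\}\,dx\in[0,1].$$

Note that $\chi=1$ only if $f=c$ almost everywhere. Writing $\varphi=\varphi_{A,r}$, also define

$$\begin{aligned}Q(A,r)&:=J^*-\int\varphi f+c|A|+\frac\theta r\\&=\int|\varphi-\mathbf 1_{A^*}|\,|f-c|+c\int_A(1-\varphi)+\frac\theta r .\end{aligned}\tag{4}$$

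Since $\varphi\le\mathbf 1_A$, we have $Q(A,r)\ge R(A)$. Moreover,

$$H(A,r)=J^*-Q(A,r)+\int\varphi\,dZ.\tag{5}$$

**Proposition 2 (Basic inequality).** Let $t>\chi/2$. There are $\epsilon>0$ and random variables $\Gamma_N\ge0$ with $\mathbb E\Gamma_N\to0$ such that, for all $\theta\ge t/N$, all Borel $A$ and all $r>0$,

$$\epsilon\,Q(A,r)\le J^*-H(A,r)+\Gamma_N.\tag{6}$$

If $m_2<\infty$, then $\mathbb E\Gamma_N\le C/\sqrt N$. For $t>1/2$ and Poisson demand with $m\le\bar m$, both $\epsilon$ and $C$ can be chosen to depend only on $t,c,\bar m$.

*Proof.* Take a positive $\bar m\ge m$, and set

$$\gamma=\sqrt{2ct}-\sqrt{c\chi},\qquad\epsilon=\min\Big\{\frac12,\frac{\gamma}{4\sqrt{\bar m}}\Big\},\qquad\delta=\frac\gamma{12}.$$

For the last assertion, replace $\chi$ by its upper bound $1$ throughout. Let

$$w=\epsilon+(1-\epsilon)\min\{1,c/f\}.$$

Since $\int\min\{1,c/f\}^2f=c\chi$, Minkowski's inequality gives $\sigma\le\epsilon\sqrt{\bar m}+(1-\epsilon)\sqrt{c\chi}$. Also $\epsilon\sqrt{\bar m}+3\delta\le\gamma/2\le(1-\epsilon)\gamma$. Therefore $\sigma+3\delta\le(1-\epsilon)\sqrt{2ct}$. For $B\in\mathcal I$, it follows that

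$$\begin{aligned}\int_Bw\,dZ&\le2(1-\epsilon)\sqrt{c\theta(k(B)-1)}+\Delta_N\\&\le(1-\epsilon)\Big[cr(k(B)-1)+\frac\theta r\Big]+\Delta_N .\end{aligned}$$

Next, $(1-w)f=(1-\epsilon)(f-c)^+$ and $\Lambda_N\ge0$. Hence

$$\int_B(1-w)\,dZ\le\int(1-w)\,dZ+\int_{B^c}(1-w)f\le\int(1-w)\,dZ+(1-\epsilon)R(B).$$

Put $\Gamma_N=\Delta_N+|\int(1-w)\,dZ|$. The mean of the second term tends to zero by the law of large numbers, and it is at most $\sqrt{m_2/N}$. Together with Proposition 1, this gives the claims about $\mathbb E\Gamma_N$.

Adding the two estimates yields

$$Z(B)\le(1-\epsilon)\Big[R(B)+cr(k(B)-1)+\frac\theta r\Big]+\Gamma_N\qquad\text{for all }B\in\mathcal I.$$

Keep the data fixed and average over the random set of Lemma 2. We have $\mathbb E'Z(B)=\int\varphi\,dZ$ and $\mathbb E'R(B)=J^*-\int\varphi f+c\,\mathbb E'|B|$. Thus $\int\varphi\,dZ\le(1-\epsilon)Q(A,r)+\Gamma_N$, and (5) gives (6). □

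### 3.2. Radii below the Threshold

Below $1/(2N)$, the method already fails for a constant intensity. Its regret stays positive, and its worst-case value exceeds the expected profit of every policy.

**Proposition 3.** For every $c>0$ and $t\in(0,1/2)$, there is $\delta>0$ with the following property. For Poisson demand of constant intensity $c+\delta$, with probability tending to one, every maximizer of (1) with $\theta\le t/N$ satisfies

$$V(\hat A)\ge J^*+2\delta,\qquad R(\hat A)\ge\delta^2/c .$$

*Proof.* **Step 1.** For a standard Brownian motion $X$, define

$$U_T:=\sup\sum_{i=1}^k\big(X(v_i)-X(u_i)-1\big),$$

where the supremum is over $k\ge0$ and $0<u_1<v_1<\dots<u_k<v_k<T$. By continuity, rational times suffice. We claim that $\liminf_{T\to\infty}\mathbb EU_T/T\ge1/2$. This is known (see [11] and the renewal structure in [14]), and we recall the argument.

Let $\rho_0=0$. Let $\rho_{2i-1}$ be the first time at which $X$ is one unit above its minimum since $\rho_{2i-2}$. Let $\rho_{2i}$ be the first time at which $X$ is one unit below its maximum since $\rho_{2i-1}$. By Lévy's theorem and the strong Markov property, the gaps $\rho_{i+1}-\rho_i$ are independent copies of the exit time of $X$ from $(-1,1)$. They have mean one.

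Take $u_i$ and $v_i$ to be the times of that minimum and that maximum. Then

$$X(v_i)-X(u_i)-1=1+X(\rho_{2i})-X(\rho_{2i-1}).$$

These rewards are i.i.d., with mean one by Wald's identity, and each cycle has mean length two. The strong law and Fatou's lemma prove the claim. Fix $T$ with $\mathbb EU_T>tT$.

**Step 2.** Let $\Pi$ be a unit-rate Poisson process. For a positive integer $h$, set

$$G_h:=\sup_A\Big\{\int\min\{1,\operatorname{dist}(x,\mathbb R\setminus A)/h\}\,\Pi(dx)-|A|\Big\},$$

where $A$ ranges over finite unions of open intervals in $(0,Th^2)$ with rational endpoints. Then $0\le G_h\le\Pi([0,Th^2])$.

The processes $X_h(u)=(\Pi([0,h^2u])-h^2u)/h$ converge in law to $X$. By Skorokhod representation, we may assume that they converge uniformly on $[0,T]$ almost surely. Fix rational times as in Step 1 and take $A=\bigcup_i(h^2u_i,h^2v_i)$. For large $h$, integration by parts gives

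$$\frac{G_h}h\ge\sum_i\Big(\int_0^1\big[X_h(v_i-z/h)-X_h(u_i+z/h)\big]dz-1\Big).$$

Hence $\liminf G_h/h\ge U_T$. By Fatou's lemma, we can fix $h$ such that

$$4\delta:=\frac{c\,\mathbb EG_h}{Th^2}-\frac{ct}h>0 .$$

**Step 3.** Under intensity $c+\delta$, the pooled arrivals contain a Poisson process of rate $cN$. Stretch time by the factor $cN$ and cut out $\lfloor cN/(Th^2)\rfloor$ blocks of length $Th^2$. Optimize separately in each block, and take $r=h/(cN)$ in Lemma 1(ii). With independent copies $G_h^{(l)}$ of $G_h$, we get

$$V(\hat A)\ge\frac1N\sum_lG_h^{(l)}-\frac{ct}h .$$

The right side tends to $4\delta$ in probability. So, with probability tending to one,

$$3\delta\le V(\hat A)\le\Lambda_N([0,1])-c|\hat A|\le2\delta+c(1-|\hat A|).$$

Since $J^*=\delta$ and $R(\hat A)=\delta(1-|\hat A|)$, both conclusions follow. □

### 3.3. Proofs of the Theorems

Under the assumptions of Proposition 2, combine (6) with $Q\ge R$ and Lemma 1(i) to obtain

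$$\epsilon R(\hat A)\le J^*-V(\hat A)+\Gamma_N.\tag{7}$$

Now let $\theta\le1$ and $B\in\mathcal I$. Put $r=\sqrt{\theta/k(B)}\le1$, and let $A$ be the open $r$-neighborhood of $B$. Then $\varphi_{A,r}\ge\mathbf 1_B$ and $|A|\le|B|+2rk(B)$. Lemma 1(i) gives

$$J^*-V(\hat A)\le R(B)-Z(B)+(2c+1)\sqrt{\theta k(B)}.\tag{8}$$

*Proof of Theorem 2.* Apply Proposition 2 with $t=1/2>\chi/2$ for the first assertion, and with the given $t$ for the second. By (7),

$$|J^*-V(\hat A)|\le J^*-V(\hat A)+2\Gamma_N.$$

Take expectations here and in (7) and (8). We have $\mathbb EZ(B)=0$ and $\mathbb E\Gamma_N\le C/\sqrt N\le C\sqrt{2\theta}$, so (2) follows. □

*Proof of Theorem 1.* Clearly (i) implies (ii).

Assume (iii). If $\chi=1$, the regret is identically zero. Otherwise choose $t\in(\chi/2,1/2)$, so that $t/N\le\theta_N\le1$ for large $N$. By (7) and (8), $\epsilon\limsup\mathbb ER(\hat A)\le R(B)$ for every $B\in\mathcal I$. Finite unions of intervals approximate $A^*$ in the finite measure $|f-c|\,dx$, so $\inf_BR(B)=0$. This proves (i).

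Assume (ii). Proposition 3, applied along a subsequence, rules out $\liminf N\theta_N<1/2$. Suppose that $\theta_N\ge\theta_0>0$ along a subsequence. Take Poisson demand with $f=2c\mathbf 1_{[0,b]}$, where $0<2cb<\min\{\theta_0,c\}$. With probability tending to one, $\Lambda_N([0,1])<\min\{\theta_0,c\}$.

On this event $V([0,1])<0$. For every other $A$ we have $\varphi_{A,r}\le1/r$, and so $V(A)=-c|A|$. Thus $|\hat A|=0$ and $R(\hat A)=cb$, contradicting (ii). □

## 4. Applications

### 4.1. Unknown Smoothness

For $\alpha>0$ and $L>c$, let $\mathcal F_\alpha(L)$ be the following Hölder ball. It consists of the nonnegative functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, the last being Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

**Corollary 1 (Adaptation).** Fix $t>1/2$ and let $\theta=t/N$. For Poisson demand, every $\alpha>0$ and every $N\ge t$,

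$$\sup_{f\in\mathcal F_\alpha(L)}\mathbb ER(\hat A)\le C(t,c,\alpha,L)\,N^{-\alpha/(2\alpha+1)}.$$

No data-driven policy has worst-case expected regret of smaller order.

The exponent is the usual one in level set estimation (compare [15]). The corollary shows that (1) attains it for all $\alpha$ and $L$ with one radius, fixed in advance. The proof is in the appendix.

### 4.2. Regular Intensities

Call a demand process *regular* if it satisfies three conditions:

1. $f\in C^1[0,1]$.
2. $\{f=c\}=\{\tau_1<\dots<\tau_q\}\subset(0,1)$ with $q\ge1$, and $a_j:=|f'(\tau_j)|>0$ for each $j$.
3. There is a constant $K$ with $\mathbb E[\eta(I)^2]\le K|I|$ for all intervals $I$.

For Poisson demand, the third condition follows from the first.

**Theorem 3.** Consider a regular demand process, and let $1/(2N)\le\theta=\theta_N\to0$.

(i) With probability tending to one, $\hat A$ has exactly $q$ switching times $\hat\tau_1<\dots<\hat\tau_q$. Moreover,

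$$\hat\tau_j-\tau_j=O_P(\sqrt\theta+N^{-1/3}),\qquad R(\hat A)=O_P(\theta+N^{-2/3}).$$

(ii) If $N^{2/3}\theta\to\infty$, then

$$\frac{R(\hat A)}\theta\to\frac1{4cq}\sum_{j=1}^qa_j\qquad\text{in probability.}$$

**Remark 2.** Among these radii, the regret is $O_P(N^{-2/3})$ exactly when $\theta=O(N^{-2/3})$. The customary choice $\theta\asymp N^{-1/2}$ gives regret of exact order $N^{-1/2}$.

*Proof of Theorem 3.* Statements about $\hat A$ below hold with probability tending to one.

**Step 1.** Bound the variation of the optimal ramp function.

By Theorem 2, $\hat A\ne[0,1]$ and $V(\hat A)>0$. Lemma 1(ii) gives $r$ with $V(\hat A)=H(\hat A,r)$. Apply (6), and apply (8) to the closure of $A^*$. This yields $Q(\hat A,r)=O_P(\sqrt\theta)$.

Let $\varphi=\varphi_{\hat A,r}$. Its total variation is $\kappa=|\{0<\varphi<1\}|/r$. On every full or partial ramp, the average of $1-\varphi$ is at least $1/2$. Thus (4) gives

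$$\int|\varphi-\mathbf 1_{A^*}|\,|f-c|+\frac{cr\kappa}2+\frac\theta r\le Q(\hat A,r)=O_P(\sqrt\theta).\tag{9}$$

Multiplying the last two terms on the left shows that $\kappa=O_P(1)$. Since $f\ne c$ almost everywhere, the first term gives $\|\varphi-\mathbf 1_{A^*}\|_1=o_P(1)$. Since $r\kappa=o_P(1)$, we even have $|\{\varphi\ne\mathbf 1_{A^*}\}|=o_P(1)$.

Consequently, in any fixed disjoint neighborhoods of the $\tau_j$, there are points $u_j<\tau_j<v_j$ at which $\varphi=\mathbf 1_{A^*}$. In particular, $\kappa\ge q$.

**Step 2.** Identify the multiplier.

Let $r_N=\sqrt{2\theta/(cq)}$ and $\psi=\varphi-\varphi_{A^*,r_N}$. Put $F_N(x)=\sqrt NZ([0,x])$, and let $F_N^\beta$ be its linear interpolant on a uniform grid of mesh $\beta$. Integration by parts gives

$$\sqrt N\Big|\int\psi\,dZ\Big|\le(\kappa+q)\|F_N-F_N^\beta\|_\infty+\frac2\beta\|F_N\|_\infty\|\psi\|_1 .$$

Let $N\to\infty$ and then $\beta\to0$. By Lemma 4, $\int\psi\,dZ=o_P(N^{-1/2})=o_P(\sqrt\theta)$.

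From (4), $Q(A^*,r_N)=\sqrt{2cq\theta}+O(\theta)$. Since $H(\hat A,r)\ge H(A^*,r_N)$, relations (5) and (9) imply

$$\frac12\Big(\frac\kappa q\cdot\frac r{r_N}+\frac{r_N}r\Big)\le1+o_P(1).$$

Together with $\kappa\ge q$, this gives $\kappa\to q$ and $r/r_N\to1$ in probability.

**Step 3.** Count the switches.

Recall that $\hat A=\{\varphi>0\}$. A zero of $\varphi$ in $A^*\setminus\bigcup_j[u_j,v_j]$ would force $\kappa\ge q+1$. So each component of $A^*$ corresponds to one component of $\hat A$, whose switching times $\hat\tau_j$ lie in $[u_j,v_j]$. These components contribute exactly $q$ to $\kappa$.

The remaining components contribute $\kappa-q=o_P(1)$. Hence $\varphi<1$ on them, and their total length is $r(\kappa-q)=o_P(r)$. Uniformly over such components $I$, Lemma 4(ii) gives

$$\Lambda_N(I)\le|I|\max f+|Z(I)|=o_P(r).$$

Since $\varphi\le|I|/r$ on $I$, the contribution of $I$ to $H(\hat A,r)$ is at most $|I|(\Lambda_N(I)/r-c)<0$. Deleting $I$ would improve the policy. Thus there are no other components, and $\hat\tau_j\to\tau_j$ in probability.

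**Step 4.** Locate the switches.

Let $s_j=\operatorname{sign}f'(\tau_j)$. The midpoint of the $j$th ramp is $\tau_j+e_j$, where $e_j=\hat\tau_j-\tau_j+s_jr/2$. Put $Y(x)=\Lambda_N([0,x])-cx$ and $Y_j(x)=s_j[Y(\tau_j+x)-Y(\tau_j)]$.

By integration by parts, $H(\hat A,r)$ depends on $e_j$ only through $-r^{-1}\int_{-r/2}^{r/2}Y_j(e_j+u)\,du$. Optimality therefore gives

$$\frac1r\int_{-r/2}^{r/2}Y_j(e_j+u)\,du\le\frac1r\int_{-r/2}^{r/2}Y_j(u)\,du.\tag{10}$$

Write $Y_j=\mathbb EY_j+M_j$, where $\mathbb EY_j(x)=(a_j/2+o(1))x^2$ as $x\to0$. Apply Lemma 4(i) to the restriction of $\eta$ to $[\tau_j-b,\tau_j+b]$. Regularity gives $\mathbb E\sup_{|x|\le b}|M_j(x)|\le C\sqrt{b/N}$.

We now use the peeling argument of Kim and Pollard [8]. For fixed $\gamma>0$, let $D_\gamma=\sup_x(|M_j(x)|-\gamma x^2)$. Markov's inequality on the ranges $|x|\le2^izN^{-1/3}$ gives

$$\mathbb P\big(D_\gamma>\gamma z^2N^{-2/3}\big)\le\sum_{i\ge0}\frac{C\sqrt{2^iz}}{\gamma4^{i-1}z^2}\le\frac{C'}{\gamma z^{3/2}}.$$

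Thus $D_\gamma=O_P(N^{-2/3})$. On a fixed neighborhood of zero, $|Y_j(x)-a_jx^2/2|\le2\gamma x^2+D_\gamma$. Substituting into (10), we obtain

$$(a_j/2-2\gamma)\,e_j^2\le\gamma r^2/3+2D_\gamma .$$

This proves $e_j^2=O_P(\theta+N^{-2/3})$. If $N^{2/3}\theta\to\infty$, it also proves $e_j=o_P(r)$, because $\gamma$ is arbitrary. Finally,

$$R(\hat A)=\sum_j\big(a_j/2+o_P(1)\big)(e_j-s_jr/2)^2,\qquad r^2=(1+o_P(1))\frac{2\theta}{cq}.$$

Both assertions follow. □

### 4.3. Balls That Contain the True Law

**Corollary 2.** Consider regular Poisson demand with law $\mu_0$. Suppose that $\theta_N\to0$ and that $\mathbb P\{W_1(\mu_0,\nu_N)\le\theta_N\}>0$ for every $N$. Then $N^bR(\hat A)\to\infty$ in probability for every $b>0$.

*Proof.* We use a standard quantization bound; see [7] for related estimates. Fix $j\ge1$. Choose disjoint intervals $I_1,\dots,I_j$ on which $f>0$, each shorter than every gap between them. Let $g_l(x)=(|I_l|-|x-\sup I_l|)^+$.

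Let $E$ be the event that $\eta$ has one arrival in each $I_l$ and none elsewhere. It has probability $p>0$. Given $E$, the vector $(\int g_l\,d\eta)_{l\le j}$ has a bounded density. By (D2), for any fixed paths $\eta^1,\dots,\eta^N$,

$$\mu_0\big(E\cap\{\min_id(\eta,\eta^i)\le\rho\}\big)\le CN\rho^j.$$

Choose $\rho$ so that the right side equals $p/2$. Then $W_1(\mu_0,\nu_N)\ge p\rho/2=c_jN^{-1/j}$ for every sample, with $c_j>0$. Hence $\theta_N\ge c_jN^{-1/j}$ for every $j$, and Theorem 3(ii) applies. □

## 5. Conclusions

The robust on/off model learns the optimal policy for every demand process precisely when its radius vanishes and is asymptotically at least $1/(2N)$. For Poisson demand, balls of that size never contain the true law. They nevertheless give far smaller regret than balls that do.

Some questions remain. For an individual demand process, our proof shows that $\theta_N\to0$ and $\liminf N\theta_N>\chi/2$ suffice, but we do not claim that $\chi/2$ is sharp. We have proved uniformity of the constant in (2) only for $t>1/2$. We have also not treated spatial demand, for which the upcrossing argument is unavailable.

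## Appendix A: Technical Lemmas and Proofs

*Proof of Lemma 1.* If $A\ne[0,1]$ or $r\le1$, then $r\varphi_{A,r}$ is 1-Lipschitz with values in $[0,1]$. By (D2), every $\mu$ in the ball satisfies

$$\mathbb E_\mu\eta(A)\ge\mathbb E_\mu\int\varphi_{A,r}\,d\eta\ge\int\varphi_{A,r}\,d\Lambda_N-\theta/r.$$

This gives the lower bounds. For $A=[0,1]$, the upper bound follows by taking $\mu=\nu_N$ and letting $r\to\infty$.

For $A\ne[0,1]$, let $d_j$ be the distance from the $j$th pooled arrival to $A^c$. Move that arrival with probability $p_j$ to a point of $A^c$ whose distance is arbitrarily close to $d_j$. Since $\theta>0$, the excess cost can be absorbed by shrinking the $p_j$ slightly. By (D1) and linear programming duality,

$$\begin{aligned}V(A)+c|A|&\le\min_{0\le p_j\le1}\Big\{\frac1N\sum_j(1-p_j):\frac1N\sum_jp_jd_j\le\theta\Big\}\\&=\max_{\lambda\ge0}\Big\{\frac1N\sum_j\min\{1,\lambda d_j\}-\lambda\theta\Big\}.\end{aligned}$$

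Set $\lambda=1/r$, with $\lambda=0$ as a limit. If $V(A)>0$, the maximizing $\lambda$ is positive. This proves (i) and (ii).

Passing to the interior of $A$ preserves all $d_j$ and does not increase $|A|$. Apart from $A=[0,1]$, it therefore suffices to optimize over nonempty closed sets $A^c$. These form a compact space in the Hausdorff metric. The maximum above is continuous on this space, because we may restrict to $\lambda\le\Lambda_N([0,1])/\theta$. The map $A^c\mapsto|A^c|$ is upper semicontinuous. This proves (iii). □

*Proof of Lemma 2.* We may assume that $A$ is open. If $A=[0,1]$, take $B=A$. Otherwise choose at most one random interval in each component, independently, as follows.

For a component $(a,b)$, let $\ell=\min\{r,(b-a)/2\}$. With probability $\ell/r$, select $[a+U,\,b-\ell+U]$, where $U$ is uniform on $(0,\ell)$. A point $x\in(a,b)$ is covered with probability $\min\{\ell,x-a,b-x\}/r=\varphi_{A,r}(x)$. Charge $r$ if an interval is selected. The expected length plus charge is

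$$(\ell/r)(b-a-\ell+r)\le b-a.$$

For a component $[0,b)$, select $[0,b-U]$ with $U$ uniform on $(0,r)$, and select nothing if $U>b$. The coverage probability is again $\varphi_{A,r}$. Charge $r/2$ if an interval is selected. The expected length plus charge is $b$ when $b\ge r$, and $b^2/(2r)+b/2\le b$ otherwise. A component $(a,1]$ is treated symmetrically.

Let $B$ be the union of the selected intervals. The expected total charge is finite, so $B\in\mathcal I$ almost surely. At most two intervals receive the reduced charge, so the total charge is at least $r(k(B)-1)$. Summing over components completes the proof. □

*Proof of Lemma 3.* The process $M(x)=\int_{I\cap(-\infty,x]}w\,d\tilde Z$ is a càdlàg martingale starting at zero. Its terminal value $M_*$ satisfies $\mathbb EM_*^2=N^{-1}\int_Iw^2g$.

Let $u(y)$ be the number of upcrossings of $[y,y+h]$ by $M$. For disjoint intervals $[a_i,b_i]$,

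$$\sum_i\big(M(b_i)-M(a_i-)-h\big)\le\int\#\{i:M(a_i-)<y<M(b_i)-h\}\,dy\le\int u(y)\,dy.$$

Doob's upcrossing inequality [3, Theorem 4.2.10], applied on increasing finite grids, gives

$$h\,\mathbb Eu(y)\le\mathbb E(M_*-y)^+-(-y)^+.$$

The right side equals $\mathbb E(M_*-y)^+$ for $y\ge0$ and $\mathbb E(y-M_*)^+$ for $y<0$. Its integral over $\mathbb R$ is $\mathbb EM_*^2/2$. □

**Lemma 4.** Consider a demand process with $m_2<\infty$.

(i) There is an absolute constant $C_0$ such that, for every Borel $w:[0,1]\to[0,1]$,

$$\mathbb E\sup_{B\in\mathcal I_k}\Big|\int_Bw\,dZ\Big|\le C_0\sqrt{km_2/N}.$$

(ii) The processes $F_N(x)=\sqrt NZ([0,x])$ are asymptotically uniformly equicontinuous in probability on $[0,1]$.

*Proof.* The functions $\eta\mapsto\int_Bw\,d\eta$, for $B\in\mathcal I_k$, form a pointwise measurable class with envelope $n$. For a finitely supported law $\rho$ on $\Xi$ with $\mathbb E_\rho n^2>0$, define the probability measure $\tilde\rho=\mathbb E_\rho[n\eta]/\mathbb E_\rho n^2$ on $[0,1]$. Then

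$$\mathbb E_\rho\Big(\int_Bw\,d\eta-\int_{B'}w\,d\eta\Big)^2\le\mathbb E_\rho[n^2]\ \tilde\rho(B\triangle B').$$

The class $\mathcal I_k$ has VC dimension $2k$. By [16, Theorem 2.6.4], its $L^2(\tilde\rho)$ covering number at radius $u\in(0,1)$ is at most $(C/u)^{4k}$. The same bound therefore holds for our class in $L^2(\rho)$ at radius $u\|n\|_{L^2(\rho)}$. Its uniform entropy integral is thus $O(\sqrt k)$.

By [16, Theorem 2.14.1], the expected supremum of the $\sqrt N$-scaled empirical process is at most a constant times this integral times the $L^2$ norm of the envelope. This gives (i).

By [16, Theorem 2.5.2], such a class with finite uniform entropy integral and square-integrable envelope is Donsker. Moreover, $\mathbb E[\eta((x,y])^2]\le\mathbb E[n\,\eta((x,y])]$. This tends to zero uniformly as $y-x\to0$, since $\mathbb E[n\eta]$ is a finite, absolutely continuous measure. This gives (ii). □

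*Proof of Corollary 1.* Let $j=\lceil N^{1/(2\alpha+1)}\rceil$. Taylor expansion on $j$ equal cells gives a piecewise polynomial $p$ of degree less than $\lceil\alpha\rceil$ with $\|f-p\|_\infty\le Lj^{-\alpha}$. The closure $B$ of $\{p>c\}$ satisfies $k(B)\le\lceil\alpha\rceil j$ and $R(B)\le Lj^{-\alpha}$. The upper bound follows from the uniform part of Theorem 2.

The lower bound is Assouad's argument. Fix a nonzero smooth $\psi\ge0$ supported in $(0,1)$. For $\omega\in\{-1,1\}^j$, set

$$b_l(x)=\beta j^{-\alpha}\psi(jx-l+1),\qquad f_\omega=c+\sum_{l=1}^j\omega_lb_l .$$

For small fixed $\beta$, every $f_\omega$ belongs to $\mathcal F_\alpha(L)$ and is at least $c/2$. If two sign vectors differ only in coordinate $l$, the Kullback–Leibler divergence between their sample laws is at most $8N\int b_l^2/c$. This is at most $1/2$ after decreasing $\beta$, so their total variation distance is at most $1/2$.

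The regret of a policy $A$ in cell $l$ is $\int_{A^c}b_l$ under one sign and $\int_Ab_l$ under the other. For any data-driven policy, the two expected regrets in that cell therefore sum to at least $\frac12\int b_l$. Averaging over $\omega$ and summing over $l$ gives expected regret at least $\frac14\beta j^{-\alpha}\int\psi$. □

## References

[1] Birgé L, Massart P (2007) Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138:33–73.

[2] Blanchet J, Kang Y, Murthy K (2019) Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.* 56:830–857.

[3] Durrett R (2019) *Probability: Theory and Examples*, 5th ed. Cambridge University Press.

[4] Gao R (2023) Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Oper. Res.* 71:2291–2306.

[5] Gao R, Kleywegt AJ (2016) Distributionally robust stochastic optimization with Wasserstein distance. arXiv:1604.02199. Numbering refers to the version in which on/off control is Section 4.5.

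[6] Ho-Nguyen N, Wright SJ (2020) Adversarial classification via distributional robustness with Wasserstein ambiguity. arXiv:2005.13815.

[7] Huang D, Jiang T, Wang H (2026) Wasserstein convergence rates for empirical measures of point processes. arXiv:2604.23928.

[8] Kim J, Pollard D (1990) Cube root asymptotics. *Ann. Statist.* 18:191–219.

[9] Le T, Malick J (2024) Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981.

[10] Łochowski RM (2015) On a generalisation of the Banach indicatrix theorem. arXiv:1503.01746.

[11] Łochowski RM, Miłoś P (2011) On truncated variation, upward truncated variation and downward truncated variation for diffusions. arXiv:1109.0043.

[12] Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Math. Program.* 171:115–166.

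[13] Müller DW, Sawitzki G (1991) Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* 86:738–746.

[14] Neveu J, Pitman J (1989) Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités XXIII*, 239–247.

[15] Rigollet P, Vert R (2009) Optimal rates for plug-in estimators of density level sets. *Bernoulli* 15:1154–1178.

[16] van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes*. Springer.

[17] Yang Z, Gao R (2022) Wasserstein regularization for 0-1 loss. Preprint, Optimization Online.
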